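# The Bayesian regret of near Bayes-optimal exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian reinforcement learning in discounted finite MDPs drawn from Dirichlet priors. Lee et al. (2019) state that their algorithm BOKLE, which is not told $\epsilon$, is $\epsilon$-close to Bayes-optimal on all but $O(\epsilon^{-2})$ steps. In this paper, we determine the cost in Bayesian regret of requiring $\tilde O(\epsilon^{-\kappa})$ such steps, with $1<\kappa\le2$, at all accuracies and confidence levels at once. Fix $S\ge2$ states, at least two actions, and the discount. In the worst case over priors and rewards, the best possible regret is $\tilde\Theta(T^{1-1/\nu})$, where
$$\nu=\kappa+(2-\kappa)\Big(\frac{\kappa}{\kappa-1}\Big)^{S}.$$
Thus regret $\tilde O(\sqrt T)$ is attainable at $\kappa=2$, while for every smaller $\kappa$ the regret exponent tends to one as $S$ grows. For a fixed problem whose Dirichlet parameters are all at least one, regret $\tilde O(T^{2/\kappa-1})$ is attainable, and this is tight on a two-state problem with the uniform prior. The lower bounds hold for randomized algorithms with unlimited computation.

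**Keywords** Model-based Bayesian reinforcement learning · PAC-BAMDP · Bayesian regret · Lower bounds

## 1 Introduction

A Bayesian reinforcement learning agent can be compared with two benchmarks. PAC-BAMDP analysis counts the steps at which it falls more than $\epsilon$ short of the Bayes-optimal policy (Kolter and Ng 2009; Araya-López et al. 2012). Bayesian regret measures its expected loss against the optimal policy of the true environment (Osband et al. 2013). These criteria can conflict, because small regret requires experiments that the Bayes-optimal policy declines.

Lee et al. (2019) raise this conflict when introducing Bayesian optimistic Kullback–Leibler exploration (BOKLE). They state a PAC-BAMDP bound of order $SAH^4\epsilon^{-2}$, up to a logarithm, for $S$ states, $A$ actions and horizon $H$. They also express the belief that exploration cannot be similarly reduced under Bayesian regret. BOKLE receives neither the accuracy $\epsilon$ nor the confidence $\delta$, so their bound concerns one agent at every accuracy.

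How far can the exponent 2 be lowered? With no other requirement there is no limit, since the Bayes-optimal policy makes no mistakes. In this paper, we show that for an agent that must also learn, 2 is a threshold, and we find the exact worst-case price of crossing it. With five states, improving $\epsilon^{-2}$ to $\epsilon^{-3/2}$ raises the best worst-case regret from $T^{1/2}$ to $T^{122/123}$, up to logarithms. A single algorithm attains the whole frontier, as well as a milder frontier for fixed priors with all parameters at least one. These results concern the exponent of $T$. Our regret constants are not polynomial in $S$, and the lower bounds do not cover algorithms tuned to one $\epsilon$.

The closest earlier results concern other pairs of criteria. Kolter and Ng (2009) show that greedy planning with a bonus $n^{-p}$, $p>1/2$, is not PAC-MDP, which restricts one family of algorithms. Dann et al. (2017) show that finite PAC bounds exclude sublinear expected regret, and Sukenik and Merlis (2026) show that randomized bandit algorithms escape this obstruction. The last two papers count mistakes against the true optimal policy. For that benchmark, worst-case exponents below 2 are impossible (Lattimore and Hutter 2012), so the frontier studied here does not arise.

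## 2 Background

A *problem* consists of states $1,\dots,S$, a set of $A$ actions ($S,A\ge2$), known rewards $R(s,a)\in[0,1]$, a discount $\gamma\in(0,1)$, an initial state and a prior. We put $H=1/(1-\gamma)$. Under the prior, the rows $\mathbf p_{sa}$ of the transition model $P$ are independent Dirichlet vectors. A zero parameter marks a transition known to be impossible. Probabilities include the draw of $P$ unless we condition on it.

Let $\mathcal F_t$ contain the history up to $s_t$ and the agent's earlier coin flips. We write $b_t$ for the posterior, $n_{sa}$ for the execution counts, and $\mathbf q_{sa}$ for the posterior means. Let $\mathbb V^*,\mathbb Q^*$ be the Bayes-optimal value functions, and define
$$e_t=\mathbb V^*(s_t,b_t)-\mathbb E\Big[\sum_{k\ge0}\gamma^kR(s_{t+k},a_{t+k})\Bigm|\mathcal F_t\Big],\qquad N_\epsilon=\#\{t:e_t>\epsilon\}.$$
The *loss* of an action is $\ell_t(a)=\mathbb V^*(s_t,b_t)-\mathbb Q^*(s_t,b_t,a)\ge0$. By optimality of $\mathbb Q^*$,
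$$e_t\ge\ell_t(a)\Pr(a_t=a\mid\mathcal F_t).\tag{1}$$

With $\operatorname{gap}(s,a)=V_P^*(s)-Q_P^*(s,a)$, the Bayesian regret is
$$\operatorname{Reg}(T)=\mathbb E\sum_{t\le T}\operatorname{gap}(s_t,a_t).$$
By telescoping, it is within $H$ of $\mathbb E\sum_{t\le T}[(1-\gamma)V_P^*(s_t)-R(s_t,a_t)]$. Both criteria therefore refer to the same discounted objective. Section 5 treats the finite-horizon criterion.

Several of our ingredients come from earlier work. The lower bound uses the Chain domain of Strens (2000) with reward shaping (Ng et al. 1999). The rarity of experiments several steps off the preferred path is a theme of Fudenberg and Levine (2006). Our algorithm combines the Bayesian exploration bonus (BEB) of Kolter and Ng with exploration probabilities that decay with visit counts (Singh et al. 2000).

## 3 Throttled Bayesian exploration

Fix $\kappa\in(1,2]$. At each step we solve a clipped BEB equation, whose right side is a contraction:
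$$\tilde Q(s,a)=\min\{H,\ R(s,a)+\beta_{sa}+\gamma\,\mathbf q_{sa}\cdot\tilde V\},\quad \tilde V(s)=\max_a\tilde Q(s,a),\quad\beta_{sa}=\frac{H^2}{1+n_{sa}}.$$
Let $\tilde\ell(s,a)=\tilde V(s)-\tilde Q(s,a)\in[0,H]$. Define widths
$$w_{sa}=2SH^3\sqrt{\frac{\log(2SAt)}{1+n_{sa}}}.$$
To measure the uncertainty worth pursuing within $d$ moves, set $U_0=0$ and, for $d=1,\dots,S$,
$$G_d(s,a)=w_{sa}+H\,\mathbf q_{sa}\cdot U_{d-1},\qquad U_d(s)=\max_a\,[G_d(s,a)-\tilde\ell(s,a)].\tag{2}$$
Both are nonnegative and nondecreasing in $d$. We call $a$ *eligible at depth $d$* if $G_d(s_t,a)\ge\tilde\ell(s_t,a)$.

**Algorithm 1** Start with counters $k_{d,i}=0$. At step $t$:

1. Compute the quantities above. Draw a depth $d\le S$ and an action $a$ uniformly.
2. If $a$ is eligible at depth $d$, let $i$ be the least positive integer with $G_d(s_t,a)>2^{-i}$. This is a *request of type $(d,i)$*. Increment $k_{d,i}$ and set $\eta_t=(i^2k_{d,i})^{-1/\kappa}$. Otherwise set $\eta_t=0$.
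3. Grant a request with probability $\min\{1,\eta_t/\tilde\ell(s_t,a)\}$, read as 1 if the denominator vanishes.
4. Execute $a$ if a request was granted, and a maximizer of $\tilde Q(s_t,\cdot)$ otherwise.

Separate counters prevent frequent experiments of one type from using up the allowance of another.

## 4 Analysis of the trade-off

**Definition 1** An algorithm, given the problem but not $\epsilon$ or $\delta$, has *exponent $\kappa$* on a class of problems if there is a constant $C$ such that, for every problem in the class and all $\epsilon,\delta\in(0,1]$,
$$\Pr\Big(N_\epsilon>C\epsilon^{-\kappa}\log^C\frac{e}{\epsilon\delta}\Big)\le\delta.$$

Put $\theta=1-1/\kappa$ and $\nu_d=\kappa+(2-\kappa)\theta^{-d}$. Then $\nu_0=2$ and $\nu_d=(\nu_{d-1}-1)/\theta\ge\nu_{d-1}$.

All statements involving $T$ are for sufficiently large $T$. The symbols $\tilde O$, $\tilde\Omega$ and $\lesssim$ hide constants and powers of $\log T$. These may depend on $S,A,\gamma,\kappa$ and $C$. In Theorems 2 and 3 they may also depend on the problem.

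**Theorem 1** (Worst-case problems) *Fix $S,A,\gamma$ and $\kappa\in(1,2]$.*

*(a) On every problem, Algorithm 1 has $\operatorname{Reg}(T)=\tilde O(T^{1-1/\nu_S})$. For all $\epsilon,\delta\in(0,1]$, with probability at least $1-\delta$,*
$$N_\epsilon\le C_\kappa\,SAH^{2+\kappa}\epsilon^{-\kappa}\log(e/\delta),$$
*where $C_\kappa$ depends only on $\kappa$.*

*(b) Suppose an algorithm has exponent $\kappa$ on the problems with these $S,A,\gamma$ and strictly positive Dirichlet parameters. For each large $T$, one of these problems gives it $\operatorname{Reg}(T)=\tilde\Omega(T^{1-1/\nu_S})$.*

The hard problem in Theorem 1 depends on $T$. The next two theorems fix the problem.

**Theorem 2** (Fixed dense priors) *(a) If all Dirichlet parameters are at least one, Algorithm 1 has $\operatorname{Reg}(T)=\tilde O(T^{2/\kappa-1})$.*

*(b) Let $S=A=2$ and $R(s,a)=\mathbf 1\{s=1\}$, with all parameters equal to one. Every algorithm with exponent $\kappa\in(1,2)$ on this problem has $\operatorname{Reg}(T)=\tilde\Omega(T^{2/\kappa-1})$.*

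**Theorem 3** (Fixed priors with known zeros) *(a) If every parameter is zero or at least one, Algorithm 1 has $\operatorname{Reg}(T)=\tilde O(T^{1-2/\nu_S})$. This is polylogarithmic at $\kappa=2$.*

*(b) For every $S\ge3$ and $\gamma$, there is a two-action problem with parameters in $\{0,1\}$ on which every algorithm with exponent $\kappa\in(1,2)$ has $\operatorname{Reg}(T)=\tilde\Omega(T^{1-3/\nu_{S-1}})$.*

We prove Theorems 1 and 3(b) here, using lemmas proved in Appendices A and B. The remaining parts are in Appendix C.

### 4.1 Lower bounds

We imagine that each state-action pair has an i.i.d. sequence of outcomes, drawn in advance given $P$. The first lemma limits how often a costly action can be taken.

**Lemma 1** (Throttling) *Suppose the algorithm has exponent $\kappa>1$. Fix an action $a$ and $g\in(0,1]$. Let $\mathcal T\subseteq\{1,\dots,T\}$ satisfy $\{t\in\mathcal T\}\in\mathcal F_t$, with $\ell_t(a)\ge g$ for $t\in\mathcal T$. With probability at least $1-T^{-4}$,*
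$$\#\{t\in\mathcal T:a_t=a\}\lesssim g^{-1}(1+|\mathcal T|)^\theta.$$

**Lemma 2** (Change of Measure) *Let $P,P'$ differ only in one row with two possible outcomes, whose success probabilities are $p,p'\in[1/4,3/4]$. If an event $E$ depends on that row's outcomes only through the first $M$, then*
$$\Pr\nolimits_{P'}(E)\ge\Pr\nolimits_P(E)^2e^{-6M(p-p')^2}.$$
*One such event is that the pair is executed at most $M$ times by step $T$.*

**The chain.** The action $\mathsf f$ (forward) moves from $j<S$ to $j+1$. In state $S$ it stays with probability $p$ and otherwise moves to 1. We call this a *trial*. The action $\mathsf r$ (reset) moves to 1, except that in state 1 it slips to 2 with probability $u$. The initial state is 1, and the rewards are as follows.

| | $s=1$ | $1<s<S$ | $s=S$ |
|---|---|---|---|
| $\mathsf r$ | $1/2+\lambda$ | $1$ | $1$ |
| $\mathsf f$ | $(1-\gamma)/2$ | $1-\gamma/2$ | $1-\gamma/4$ |

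Let $\Delta>0$ be small. In **version I**, $\lambda=\Delta$, $u=0$ and $p\sim\operatorname{Beta}(\Delta^{-2},\Delta^{-2})$. In **version II**, $\lambda=0$ and $p,u$ are independent and uniform, so the problem does not depend on $\Delta$.

Let $\phi(s)=\frac12\mathbf 1\{s\ne1\}$. Replacing $R(s,a)$ by $R(s,a)+\gamma\mathbf p_{sa}\cdot\phi-\phi(s)-\frac12$ changes no gap or loss. The resulting shaped rewards vanish except for
$$r_1=\lambda+\gamma u/2\ \text{ at }(1,\mathsf r),\qquad r_S=\gamma(p-\tfrac12)/2\ \text{ at }(S,\mathsf f).$$

**Lemma 3** (Chain Values) *(i) In every state, under any belief that makes $p$ and $u$ independent,*
$$\ell(\mathsf f)\ge(\gamma/H)\,\mathbb E[p]\,\mathbb E[r_1]-H\,\mathbb E|p-\tfrac12|.$$
*(ii) Let $K=8H\gamma^{-S}$. If $r_1\le\Delta$, $u\le\frac12$ and $p\ge\frac12+K\Delta$, every reset has gap at least $\Delta$.*

**Proof of Theorems 1(b) and 3(b)** First let $\kappa<2$. Use version I with $D=S$, or version II with $D=S-1$. For a large constant $C'$, put
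$$\Delta=T^{-1/\nu_D}\log^{-C'}T,\qquad g=\frac{\gamma^2\Delta}{128H},\qquad\sigma=\frac g{4H},\qquad n=\lceil\sigma^{-2}\rceil.$$
Let $\Theta_0=\{|p-\frac12|\le\sigma\}$ and $\Theta_1=\{K\Delta\le p-\frac12\le2K\Delta\}$. In version II, both sets also require $u\in[\Delta,2\Delta]$, and their prior masses are $\Omega(\Delta^2)$. In version I their masses are $\Omega(1)$, since $(p-\frac12)/\Delta$ converges in law to a nondegenerate normal.

*Going forward looks costly.* Condition on $\Theta_0$. Empirical Bernoulli means form a reversed martingale, so Doob's inequality gives
$$\Pr\Big(\sup_{m\ge n}|\hat p(m)-p|>2/\sqrt n\Big)\le1/16.\tag{3}$$
Outside this event, after $n$ trials the posterior mean of $p$ stays within $3\sigma$ of $\frac12$. The posterior standard deviation is at most $\sigma/2$. Hence $\mathbb E[|p-\frac12|\mid\mathcal F_t]\le4\sigma$ and $\mathbb E[p\mid\mathcal F_t]\ge\frac14$.

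In version II, let $X_m$ count slips among the first $m$ resets in state 1. The process $e^{mu/2-X_m}$ is a supermartingale. With probability at least $1-e^{-3}$, we therefore have $X_m\ge mu/2-3$ for all $m$, and then $(1+X_m)/(2+m)\ge u/8$.

So in both versions, with probability at least $7/8$, the preceding bounds hold and $\mathbb E[r_1\mid\mathcal F_t]\ge\gamma\Delta/16$ throughout. On this event, Lemma 3(i) gives $\ell_t(\mathsf f)\ge2g-4H\sigma=g$ at every step after the $n$-th trial.

*There are few trials.* Let $\mathcal T_j$ contain the steps $t\le T$ in state $j$ that follow the $n$-th trial and have $\ell_t(\mathsf f)\ge g$. Let $m_j=|\mathcal T_j|$, and let $f_j$ count the forward moves among them. Given $\Theta_0$, Lemma 1 holds for all $j$ with probability $1-o(1)$.

On the event above, $m_{j+1}\le f_j+1$ for $S-D<j<S-1$, and $m_S\le f_{S-1}+f_S+1$. Put $\mu_j=\Delta^\kappa(1+m_j)$. Since $\kappa\theta=\kappa-1$, Lemma 1 reads $\Delta^\kappa f_j\lesssim\mu_j^\theta$. Therefore
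$$\mu_{j+1}\lesssim1+\mu_j^\theta\qquad(S-D<j<S).$$
For the last state, the extra term $\mu_S^\theta$ is absorbed because $\theta<1$. Starting from $\mu_{S-D+1}\le2T\Delta^\kappa$, we obtain
$$\Delta^2f_S\lesssim\Delta^{2-\kappa}\big(1+(T\Delta^\kappa)^{\theta^D}\big)=\Delta^{2-\kappa}+(T\Delta^{\nu_D})^{\theta^D}.$$
The hidden factors do not depend on $C'$, so $f_S\le\Delta^{-2}$ when $C'$ is large. Thus, given $\Theta_0$, with probability at least $1/2$ there are at most $M=n+\lceil\Delta^{-2}\rceil$ trials.

*Few trials cause regret.* Since $M=O(\Delta^{-2})$, Lemma 2 and Jensen's inequality give the same event probability $\Omega(1)$ conditional on $\Theta_1$. Any $S$ consecutive steps contain a reset or a trial. Also $M=o(T)$, because $\nu_D>2$. So this event forces $\Omega(T)$ resets. By Lemma 3(ii),
$$\operatorname{Reg}(T)=\Omega(\Pr(\Theta_1)\,\Delta T).$$
This is $\Omega(\Delta T)$ in version I and $\Omega(\Delta^3T)$ in version II, as required.

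*The case $\kappa=2$.* Use version I with $\Delta=T^{-1/2}$. On $\Theta_0$, Lemma 3(i) for a point mass shows that forward moves have gap at least $g$. If, for every $p\in\Theta_0$, at least half the moves are forward with probability at least $1/2$, the regret is $\Omega(\sqrt T)$. Otherwise, for some such $p$, at least half are resets with probability at least $1/2$. Lemma 2 with $M=T$ transfers this event to $\Theta_1$ and gives the same bound.

*More actions and positive parameters.* For $A>2$, add copies of reset to version I. Now fix $T$. Give deterministic transitions parameter 1 and impossible transitions parameter $\tau>0$. Each row, renormalized to its old support, has its old law. Its expected mass outside that support is at most $S\tau$ until a formerly impossible transition occurs.

As $\tau\to0$, the first $T$ steps of the two problems can thus be coupled with probability tending to one, uniformly over policies. The gaps converge in mean, and the losses converge on each of the finitely many old histories. For small $\tau$, take the policy that the algorithm uses for the new problem and run it in the old one. It satisfies Lemma 1 with $g/2$ in place of $g$ and twice the failure probability, which is all we used. Its regrets in the two problems differ by at most 1. ∎

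### 4.2 Upper bounds

Write $\beta_t,w_t$ for the bonus and width of the pair executed at step $t$. Let $\Gamma_{d,t}$ be the largest $G_d(s_t,a)$ over actions eligible at depth $d$. A maximizer in (2) is eligible, so $U_d(s_t)\le\Gamma_{d,t}$. The executed action is always eligible at depth $S$.

**Lemma 4** (Optimism and Drift) *We have $\tilde V_t\ge\mathbb V^*(\cdot,b_t)$ and $\|\tilde Q_{t+1}-\tilde Q_t\|_\infty\le2\beta_t$. Moreover, $U_{d,t+1}\ge U_{d,t}-C_1w_t$ for a constant $C_1=C_1(S,H)\ge1$.*

**Lemma 5** (Gap Certificate) *At step $t$, with probability at least $1-t^{-2}$,*
$$\operatorname{gap}(s_t,a_t)\le2U_S(s_t)+2G_S(s_t,a_t)\le4\Gamma_{S,t}.$$

**Lemma 6** (Counting) *With probability at least $1-T^{-4}$, for all $d\le S$ and $x\in(0,1]$,*
$$\#\{t\le T:\Gamma_{d,t}>x\}\lesssim x^{-\nu_d}.$$

**Proof of Theorem 1(a)** The certificate fails at most twice in expectation. Group the other steps by gaps in $(x,2x]$, for dyadic $x\in[1/T,1]$. Gaps outside this range contribute $\tilde O(1)$. Lemmas 5 and 6 give
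$$\operatorname{Reg}(T)\lesssim1+\sum_xx\min\{T,x^{-\nu_S}\}\lesssim T^{1-1/\nu_S}.\tag{4}$$

For the mistake bound, Lemma 4 shows that $\tilde V_t(s_t)-R(s_t,a_t)-\gamma\tilde V_{t+1}(s_{t+1})$ has conditional mean at most $\tilde\ell(s_t,a_t)+3\beta_t$, given the action. Given the draw in line 1, the mean of $\tilde\ell(s_t,a_t)$ is at most $\eta_t$. Optimism and telescoping yield
$$e_t\le\mathbb E\Big[\sum_{k\ge0}\gamma^k(\eta_{t+k}+3\beta_{t+k})\Bigm|\mathcal F_t\Big].$$
Put $y=\epsilon/(4H)$ and $z_t=\eta_t\mathbf 1\{\eta_t>y\}+3\beta_t\mathbf 1\{3\beta_t>y\}$. At most $S\sum_ii^{-2}v^{-\kappa}\le2Sv^{-\kappa}$ steps have $\eta_t>v$. Integrating over $v$ and summing the harmonic series of bonuses gives, on every run,
$$\sum_tz_t\le Z:=2Sy^{1-\kappa}/\theta+3SAH^2\big(1+\log(3H^2/y)\big)=O_\kappa(SAH^2y^{1-\kappa}).$$
If $e_t>\epsilon$, then $\mathbb E[\sum_k\gamma^kz_{t+k}\mid\mathcal F_t]>\epsilon/2$. From any stopping time onward, the conditional expected number of mistakes is therefore at most $m=2HZ/\epsilon$. Repeated use of Markov's inequality gives $\Pr(N_\epsilon>j\lceil em\rceil)\le e^{-j}$. Take $j=\lceil\log(e/\delta)\rceil$. ∎

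## 5 Relating to BOKLE

At $\kappa=2$, Algorithm 1 makes $O(SAH^4\epsilon^{-2}\log(e/\delta))$ mistakes. This is the discounted counterpart of the bound stated for BOKLE. That bound is therefore compatible with regret $\tilde O(\sqrt T)$, and with polylogarithmic regret for the priors of Theorem 3(a). No smaller exponent is compatible with either guarantee. Table 1 shows how quickly the price rises.

**Table 1** Optimal exponent of $T$ in the Bayesian regret

| $\kappa$ | Fixed dense priors | Worst case, $S=2$ | Worst case, $S=5$ |
|---|---|---|---|
| 2 | 0 | 0.500 | 0.500 |
| 1.9 | 0.053 | 0.574 | 0.836 |
| 3/2 | 0.333 | 0.833 | 0.992 |
| 4/3 | 0.500 | 0.917 | 0.999 |

Lee et al. state their theorem for a finite horizon. For $\kappa<2$, the lower bound on version I of the chain also holds in that setting. Let $H\ge2$, and let $e_t$ be the $H$-step Bayesian suboptimality of a policy whose first action is the one executed. Then (1) still holds. Measure regret against the optimal average reward, and put $\gamma=1$ in the chain's rewards and in $g$. Only Lemma 3 needs checking.

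- Shaping leaves a terminal reward $-\phi$, which resetting maximizes. Going forward forfeits the next step's reward $\Delta$ with probability at least $p$. Hence $\ell(\mathsf f)\ge\Delta\,\mathbb E[p]-H\,\mathbb E|p-\frac12|$.
- Take $K=4S$. If $p\ge\frac12+K\Delta$, always going forward has shaped gain $\rho\ge r_S/S\ge2\Delta$ and bias $h(j)=j\rho$. Every reset then has gap at least $\rho-\Delta\ge\Delta$.

The chain has diameter less than $S$, so regret and the expected sum of gaps differ by at most $S$. The proof in Section 4.1 again gives $\tilde\Omega(T^{1-1/\nu_S})$.

## 6 Conclusion

We determined the optimal trade-off between the exponent of a PAC-BAMDP bound that holds at every accuracy and the exponent of Bayesian regret. We did so both in the worst case and over fixed problems with all Dirichlet parameters at least one. In both cases, the exponent 2 stated for BOKLE is the smallest that leaves the regret exponent unharmed. For fixed priors with known zeros, Theorem 3 locates the same threshold, but the exact exponent below it remains open.

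## Appendix A: Proofs of the lower-bound lemmas

We use a standard fact. If $\xi_t\in[0,1]$ are adapted with conditional means $\bar\xi_t$, then with probability at least $1-2T^{-5}$,
$$\sum_{t\le T}\xi_t\le2\sum_{t\le T}\bar\xi_t+10\log T,\qquad\sum_{t\le T}\bar\xi_t\le2\sum_{t\le T}\xi_t+10\log T.\tag{5}$$
This follows because $\exp\sum(\xi_t-2\bar\xi_t)$ and $\exp\sum(\bar\xi_t/2-\xi_t)$ are supermartingales.

**Proof of Lemma 1** Apply Definition 1 with $\delta=T^{-5}$ and $\epsilon=2^{-i}$ for $0\le i\le\lceil\log_2T\rceil$. Outside probability $O(T^{-5}\log T)$, we get $\#\{t\le T:e_t>\epsilon\}\le B\epsilon^{-\kappa}$ for all $\epsilon\in(0,1]$, with $B\lesssim1$. The range $\epsilon\le1/T$ is trivial.

Let $\pi_t=\Pr(a_t=a\mid\mathcal F_t)$. By (1), the $i$-th largest value of $g\pi_t$ on $\mathcal T$ is at most $(B/i)^{1/\kappa}$. So $\sum_{\mathcal T}\pi_t\le B^{1/\kappa}|\mathcal T|^\theta/(\theta g)$. Now apply (5). ∎

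**Proof of Lemma 2** Under $P'$, the likelihood ratio of the first $M$ outcomes has second moment
$$\Big(1+\frac{(p-p')^2}{p'(1-p')}\Big)^M\le e^{6M(p-p')^2}.$$
Apply the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 3** We use shaped rewards.

(i) Fix $p,u$. The value $W$ of always resetting satisfies $W(1)\ge r_1$ and $W(j)=\gamma W(1)$ for $j>1$. Temporarily replace $r_S$ by zero. One forward move then lowers the value by $(1-\gamma^2)W(1)$ in state 1, by $\gamma(1-\gamma)W(1)$ in a middle state, and by $p\gamma(1-\gamma)W(1)$ in state $S$. So resetting is optimal, and each difference is at least $\gamma pr_1/H$.

Restoring $r_S$ leaves $W$ unchanged and raises optimal values by at most $H|p-\frac12|$. Thus
$$W(s)-Q_P^*(s,\mathsf f)\ge\gamma pr_1/H-H|p-\tfrac12|.$$
Average over the belief, using $\mathbb V^*\ge\mathbb EW$ and $\mathbb Q^*\le\mathbb EQ_P^*$.

(ii) The value $W$ of always going forward is increasing in the state. It satisfies $W(1)=\gamma W(2)\ge\gamma^{S-1}r_S\ge4H\Delta$. One reset lowers it by at least $(1-u)(1-\gamma)W(1)-r_1\ge\Delta$. So this policy is optimal, with the stated gaps. ∎

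## Appendix B: Proofs of the upper-bound lemmas

**Proof of Lemma 4** Freeze $\tilde V,\mathbf q,n$ at their current values and run any policy. Stop when it first selects a pair with $\tilde Q=H$. At that point $\tilde V=H$ bounds the remaining return.

Suppose the pair chosen at an earlier step $k$ has already been used $j_k$ times in this run. Its predictive law is within $j_k/(1+n_{sa})$ of $\mathbf q_{sa}$ in total variation. Hence
$$R(s_k,a_k)\le\tilde V(s_k)-\gamma\,\mathbb E_k\tilde V(s_{k+1})+\frac{Hj_k-H^2}{1+n_{s_ka_k}}.$$
For a pair used at times $k_0<k_1<\cdots$,
$$\sum_jj\gamma^{k_j}=\sum_i\sum_{j>i}\gamma^{k_j}\le H\sum_i\gamma^{k_i}.$$
So the last terms have a nonpositive discounted sum, and telescoping proves optimism.

An observation changes one row, with count $n$ say, by at most $1/(1+n)$ in total variation. It changes that row's bonus by at most $H^2/(1+n)^2$. By contraction, $\tilde Q$ changes by at most $H^2/(1+n)+H^3/(1+n)^2$. This is at most $2\beta_t$ if $1+n\ge H$. Otherwise the trivial bound $H\le\beta_t$ applies.

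Finally, no width decreases by more than $w_t$, and $\tilde\ell$ changes by at most $4\beta_t\le4w_t$. Since $\|U_{d,t}\|_\infty=O_{S,H}(\sqrt{\log(2SAt)})$, the change of row alters $\mathbf q\cdot U_{d,t}$ by $O_{S,H}(w_t)$. Induction on $d$ in (2) gives the last claim. ∎

**Proof of Lemma 5** A $\operatorname{Beta}(\alpha,\alpha')$ variable is sub-Gaussian with variance proxy $1/(4(\alpha+\alpha'+1))$ (Marchal and Arbel 2017). Apply this to the posterior and take a union bound. With probability at least $1-t^{-2}$, every entry satisfies
$$|p_{sas'}-q_{sas'}|\le\sqrt{\log(2SAt)/(1+n_{sa})}.$$
Then $\beta_{sa}+|(\mathbf p_{sa}-\mathbf q_{sa})\cdot V_P^*|\le w_{sa}/H$. With $X=|V_P^*-\tilde V|$, it follows that
$$\tilde Q(s,a)-Q_P^*(s,a)\le w_{sa}/H+\gamma\,\mathbf q_{sa}\cdot X.\tag{6}$$
The same bound holds for $Q_P^*-\tilde Q$ wherever $\tilde Q<H$. Choose $a$ optimal for $P$ if $V_P^*(s)>\tilde V(s)$, and greedy for $\tilde Q$ otherwise. In both cases,
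$$X(s)\le w_{sa}/H-\tilde\ell(s,a)+\gamma\,\mathbf q_{sa}\cdot X.\tag{7}$$

Order the states by decreasing $X$. We claim that the $d$-th state $s$ has $X(s)\le U_d(s)$. By induction, all earlier states have $X\le U_{d-1}$, so $\mathbf q_{sa}\cdot X\le X(s)+\mathbf q_{sa}\cdot U_{d-1}$. Substituting in (7) and multiplying by $H$ gives $X(s)\le G_d(s,a)-H\tilde\ell(s,a)\le U_d(s)$, as claimed.

Every state but the last therefore has $X\le U_{S-1}$, and the last minimizes $X$. Thus $\mathbf q_{sa}\cdot X\le X(s)+\mathbf q_{sa}\cdot U_{S-1}$ for every pair. By (6),
$$\operatorname{gap}(s,a)\le2X(s)+\tilde\ell(s,a)+G_S(s,a).$$
Now use $X\le U_S$ and the eligibility of $a_t$. ∎

**Proof of Lemma 6** It suffices to take $x=2^{-i}$ with $1\le i\le\lceil\log_2T\rceil$. We use induction on $d$ and apply (5) $O(S\log T)$ times in all. All the quantities $G_d,U_d$ are $\tilde O(1)$ up to step $T+1$.

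*Granted requests.* We show that $\tilde O(x^{-\nu_{d-1}})$ requests of type $(d,i)$ are granted. Only $\tilde O(x^{-2})$ steps have $w_t>x/(4HC_1)$, since each increments a count of size $\tilde O(x^{-2})$. For $d=1$ this covers every grant.

At any remaining grant, $\mathbf q_{s_ta_t}\cdot U_{d-1}\ge x/(2H)$. The next state has conditional law $\mathbf q_{s_ta_t}$, so Lemma 4 shows that $\Gamma_{d-1,t+1}$ has conditional mean at least $x/(4H)$. Therefore
$$Y_t=\Gamma_{d-1,t+1}\mathbf 1\{\Gamma_{d-1,t+1}>x/(8H)\}$$
has conditional mean at least $x/(8H)$. The induction hypothesis, summed over dyadic ranges, gives $\sum_{t\le T}Y_t\lesssim x^{1-\nu_{d-1}}$. Rescaling $Y_t$ to $[0,1]$ and applying (5) proves the claim.

*All requests.* Suppose $k$ requests of type $(d,i)$ are made by step $T$. Each has $\tilde\ell\le2Hx$, by eligibility if $i>1$ and by $\tilde\ell\le H$ if $i=1$. So each had grant probability at least $\min\{1,(i^2k)^{-1/\kappa}/(2Hx)\}$. By (5),
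$$\min\{k,\ k^\theta/x\}\lesssim x^{-\nu_{d-1}},$$
which gives $k\lesssim x^{-\nu_d}$.

*All steps.* A step with $\Gamma_{d,t}>x$ produces a request of some type $(d,i')$, $i'\le i$, with probability at least $1/(SA)$. Sum the preceding bound over $i'$ and apply (5). ∎

## Appendix C: Fixed priors

Let $g_{\min}$ be the smallest positive gap of $P$, taken to be infinite if there is none.

### C.1 Proof of Theorem 2(a)

Let $p_{\min}$ be the smallest entry of $P$. From (2), $\max U_d\le\max U_1+H\max U_{d-1}$. So Lemma 5 bounds the gap at step $t$ by $O(w_t+\max U_1)$.

Fix a small constant $c>0$. Only $\tilde O(x^{-2})$ steps have $w_t>cx$. Every other certified step with gap above $x$ has $w_t\le cx$ and $\max U_1=\Omega(x)$. At any step with these two properties, given $P$, the next state maximizes $U_1$ with probability at least $p_{\min}$. In that case $\Gamma_{1,t+1}=\Omega(x)$ by Lemma 4. Since $\nu_1=1/\theta$, (5) and Lemma 6 bound the number of certified steps with gap above $x$ by $\tilde O(x^{-1/\theta}/p_{\min})$.

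We next show that
$$\Pr(g_{\min}\le x,\ p_{\min}\le y)=O(xy).\tag{8}$$
Each row has a bounded density on the simplex, so $\Pr(p_{\min}\le y)=O(y)$ and only small $x$ matter. Let $\zeta$ be the span of $s\mapsto\max_aR(s,a)$. If $\zeta=0$, the gaps do not depend on $P$, and (8) follows. Otherwise the Bellman equation gives $\operatorname{span}V_P^*\ge\zeta/2$.

If $g_{\min}\le x$, two actions in some state $s$ have gap at most $x$. For one of them, $a$, the row $\mathbf p_{sa}$ does not contain a chosen smallest entry of $P$. Let $V^-$ be the optimal value with $(s,a)$ deleted. The other action shows that $\|V^--V_P^*\|_\infty\le Hx$. For small $x$, therefore,
$$\operatorname{span}V^-\ge\zeta/4,\qquad|R(s,a)+\gamma\mathbf p_{sa}\cdot V^--V^-(s)|=O(x).$$
Given the other rows, which determine $V^-$, this confines $\mathbf p_{sa}$ to a slab of probability $O(x)$. Those rows contain an entry at most $y$ with probability $O(y)$. A union bound over $(s,a)$ proves (8).

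Summing over dyadic ranges of the gap and of $p_{\min}$ down to $1/T$ gives
$$\operatorname{Reg}(T)\lesssim1+\sum_xx^2\min\{T,x^{-1/\theta}\}\lesssim T^{1-2\theta}=T^{2/\kappa-1}.\qquad∎$$

### C.2 Proof of Theorem 2(b)

Let $p_a$ be the probability of staying in state 1 under $a$, let $q_a$ be its posterior mean, and let $a'$ be the other action. All uses of actions below are in state 1. Put $n=\lceil T^{2\theta}\log^{C'}T\rceil=o(T)$ for a large constant $C'$, and $\Delta=n^{-1/2}$.

First suppose that the rows of state 1 are known. Write $v_s=\mathbb V^*(s,b)$, and let $p^*$ be the staying probability of an optimal action. Since $v_2\le\gamma H$,
$$(1-\gamma p^*)(v_1-v_2)=1-(1-\gamma)v_2\ge1/H.$$
The worse action then has loss at least $\gamma|p_1-p_2|/H$. This includes the case of a known model, where losses are gaps.

In general, replacing these two rows by their means changes the Bayesian value of any policy by at most $H^2\sum_a\mathbb E|p_a-q_a|$. Once both actions have been used $n$ times, this is at most $H^2\Delta$. If also $q_{a'}\ge q_a$, then
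$$\ell_t(a)\ge(\gamma/H)(q_{a'}-q_a)-2H^2\Delta.\tag{9}$$

Let $\Theta$ be the set of models with all entries in $[1/3,2/3]$ and $|p_1-p_2|\le\Delta$. Its prior mass is $\Omega(\Delta)$. Fix $P\in\Theta$, and let $E_a$ be the event that:

- $a$ is not used for the $(n+1)$-th time before $a'$ has been used $n$ times;
- $|\hat p_a(n)-p_a|\le2\Delta$;
- $|\hat p_{a'}(m)-p_{a'}|\le2\Delta$ for all $m\ge n$.

The first condition holds for at least one action, so $\Pr_P(E_1)+\Pr_P(E_2)\ge7/8$ by (3).

Let $X_i$ be the stay indicators of $a$. For a large constant $K'$, let $F_a$ be the event that
$$\sum_{i=n+1}^m(X_i-p_a)\le-K'\sqrt n\quad\text{for all }m\in[2n,3n].$$
It is independent of $E_a$, which does not depend on these outcomes. Its probability is $\Omega(1)$ uniformly on $\Theta$, by the Berry–Esseen theorem for outcomes $n+1,\dots,2n$ and Kolmogorov's inequality for the rest.

On $E_a\cap F_a$, consider any time when $a$ has been used between $2n$ and $3n$ times. Then $a'$ has been used at least $n$ times. Posterior means are within $\Delta$ of empirical means, so $q_{a'}-q_a\ge(K'-17)\Delta/3$. For large $K'$, (9) gives $\ell_t(a)\ge\Delta$.

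By Lemma 1, outside probability $T^{-4}$, only $\tilde O(T^\theta/\Delta)<n$ uses of $a$ have such a loss. Hence, for some fixed $a$, the probability given $\Theta$ that $a$ is used at most $3n$ times by step $T$ is $\Omega(1)$.

Now raise $p_a$ by $2\Delta$ throughout $\Theta$. This preserves prior mass. By Lemma 2 and Jensen's inequality, the event keeps conditional probability $\Omega(1)$. The action $a'$ now has gap at least $\gamma\Delta/H$. State 1 is visited at least $T/4$ times, except with probability $e^{-\Omega(T)}$. Therefore $\operatorname{Reg}(T)=\Omega(\Delta^2T)=\tilde\Omega(T^{2/\kappa-1})$. ∎

### C.3 Proof of Theorem 3(a)

Fix a deterministic stationary policy $\pi$ and a pair with $a\ne\pi(s)$. By the Schur complement formula,
$$F(P):=\det\begin{pmatrix}I-\gamma P^\pi&R^\pi\\ \mathbf e_s-\gamma\mathbf p_{sa}&R(s,a)\end{pmatrix}=\det(I-\gamma P^\pi)\,\big(Q_P^\pi(s,a)-V_P^\pi(s)\big),$$
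where $\mathbf e_s$ is the $s$-th unit row vector. Since $0<|\det(I-\gamma P^\pi)|\le2^S$, the event $g_{\min}\le x$ implies $0<|F|\le2^Sx$ for one of finitely many such $F$.

Parametrize each row by all but one of the entries in its support. Then $F$ is affine in each variable, and the prior has a bounded density on a cube $[0,1]^m$. For a nonzero polynomial of this kind and $x\le1$, the set $\{|F|\le x\}$ has volume $O(x\log^m(e/x))$. To see this, write $F=z_mF_1+F_0$ and use induction on $m$. If $F_1\equiv0$, the claim is inherited from $F_0$. Otherwise the volume is at most $\int\min\{1,2x/|F_1|\}$, and summing over dyadic ranges of $|F_1|$ costs one logarithm.

Thus $\Pr(g_{\min}\le2x)\lesssim x$ for $x\ge1/T$. No gap lies in $(x,2x]$ unless this event occurs, so (4) improves to
$$\operatorname{Reg}(T)\lesssim1+\sum_xx^2\min\{T,x^{-\nu_S}\}\lesssim T^{1-2/\nu_S}.\qquad∎$$
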